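# Provable Plug-and-Play Monte Carlo for Every Prior: Weighted Annealing in Place of a Lipschitz Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed plug-and-play Monte Carlo (APMC) approaches a posterior through targets in which the smoothed prior is raised to a power $\alpha$. Its existing guarantees count this weight as an error, and they depend on a Lipschitz constant of the score that can be arbitrarily large. We ask whether the weight supplies regularity by itself, and we show that it does. For integer weights $\alpha\ge2$ and every prior with finite variance, we prove a Fisher information guarantee with discretization error $O(\gamma nL^2)$. Here $\gamma$ is the step-size, $n$ is the dimension, and $L$ does not depend on the prior. When annealing reaches $\alpha=1$, the guarantee holds for small steps with $n^{3/2}$ in place of $n$, and an example shows that the weighted bound can fail by a factor $\sqrt n$. The cause is a transition in the optimal denoiser. Under the weighted prior, its worst-case mean squared Jacobian has order $n$ for $\alpha>1$, order $n^{3/2}$ for $\alpha=1$, and order at least $n^2$ for $\alpha<1$.

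## 1. Introduction

Bayesian imaging describes an unknown image $x\in\mathbb R^n$ by combining a likelihood $\ell(y|x)\propto e^{-g(x)}$ with a prior $p$. A score-based model gives access to the smoothed priors $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The APMC algorithms of Sun et al. [1] run Langevin steps on the *weighted posteriors*
$$\pi_\sigma^{(\alpha)}(x)\propto e^{-g(x)}p_\sigma(x)^\alpha ,\tag{1}$$
while $\sigma$ decreases and $\alpha$ falls to one. They prove that the time-averaged relative Fisher information is $O(1/N)$ after $N$ steps, up to error terms.

Two aspects of that result motivate this paper. First, the discretization error is proportional to the squared Lipschitz constant of the score, which is large for priors with separated modes. For equal atoms at $\pm(1,\dots,1)$ and small $\sigma$, the constant is about $n/\sigma^4$, so the error term has order $\gamma n^3/\sigma^8$. Over all priors it is unbounded. Second, the weight only worsens the bound, since it multiplies the Lipschitz constant and adds a penalty proportional to $\sum_k(\alpha_k-1)^2$.

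We ask: *does raising a smoothed prior to a power make it regular enough for Langevin sampling, whatever the prior is?* Our contributions are the following.

- We prove a stationarity guarantee for APMC with integer weights $\alpha\ge2$ and any prior of finite variance. The prior may be discrete or supported on a manifold, and the score network need not be continuous. The bound has the form known for Lipschitz scores, with $\alpha/\sigma^2$ replacing the Lipschitz constant of the weighted score.

- We extend the guarantee to schedules that reach $\alpha=1$, including PMC without annealing. For small steps the discretization error is $O(\gamma n^{3/2}L^2)$. In the two-atom example with $g=0$, this replaces $\gamma n^3/\sigma^8$ by $\gamma n^{3/2}/\sigma^4$.

- We show that the loss at weight one is real. One unweighted step from the exact target can create $\sqrt n$ times more Fisher information than one weighted step can create for any prior. We also locate the underlying transition at $\alpha=1$ among all real weights.

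## 2. Background

### 2.1 Posterior sampling with weighted annealing

Let $\mathcal S_\theta(x,\sigma)$ be a network approximating $\nabla\log p_\sigma(x)$. We study the APMC-RED iteration of [1],
$$x_{k+1}=x_k-\gamma\nabla g(x_k)+\gamma\alpha_k\mathcal S_\theta(x_k,\sigma_k)+\sqrt{2\gamma}\,Z_k ,\tag{2}$$
where the $Z_k$ are independent standard Gaussian vectors. We write $\nu_k$ for the law of $x_k$ and $\pi_k=\pi_{\sigma_k}^{(\alpha_k)}$. Following [1, 2], we measure stationarity by
$$\mathsf{FI}(\nu\,\|\,\pi)=\mathbb E_\nu|\nabla\log(\nu/\pi)|^2 .$$
By Tweedie's formula, the minimum mean squared error (MMSE) denoiser is $D_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)$. Its Jacobian is $\sigma^{-2}$ times the conditional covariance of the clean image.

### 2.2 Related work

**Langevin methods.** Fisher information guarantees for Langevin Monte Carlo originate in [2]. Other algorithms now have better dimension dependence [3, 4], but their cost still grows with the global Lipschitz constant. Recent analyses of weighted annealing [5, 6] assume a smooth prior. The plug-and-play Langevin analysis of [7] gives convergence in stronger metrics and assumes a Lipschitz denoiser.

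**Methods that tolerate irregular priors.** Plug-and-play *optimization* converges with possibly expansive MMSE denoisers [8], and decreasing noise levels are treated in [9]. Our result is a sampling counterpart of these. Split Gibbs samplers [10, 11] can accommodate irregular priors, but they run a whole reverse diffusion in each iteration. For unconditional diffusion sampling, [12] avoids Lipschitz assumptions by integrating the squared denoiser Jacobian over noise levels. That argument uses the laws $p_\sigma$, whereas (2) may remain at one noise level and far from equilibrium.

**Sources of the techniques.** Representing an integer power by replicas is classical [13, 14]. We also use the free energy of EM and deterministic annealing [15, 16], and the splitting of a Langevin step into transport and noise [17, 18]. Lemma 2 adapts the integration by parts used for overlap concentration [19]. Our examples are random codes near their denoising transition, as studied in [20, 21]. The unweighted exponent $3/2$ is what that literature leads one to expect.

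## 3. Method: Weighted Annealing as Replication

The compressed sensing and MRI experiments of [1] keep $\alpha_k/\sigma_k^2$ constant. We do the same, with noise levels chosen so that the weights are integers:
$$\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{N-1}\ge1,\qquad \alpha_k\in\mathbb N,\qquad \sigma_k^2=\alpha_k/\lambda .\tag{3}$$

For an integer $\alpha$ and $z=(z_1,\dots,z_\alpha)$, define
$$V(x,z)=g(x)+\frac{\lambda}{2\alpha}\sum_{i=1}^\alpha|x-z_i|^2,\qquad e^{-f_\alpha(x)}=\int e^{-V(x,z)}\,p^{\otimes\alpha}(dz).$$
The weighted posterior is $e^{-f_\alpha}/\mathcal Z_\alpha$, where $\mathcal Z_\alpha=\int e^{-f_\alpha}dx$. Given $x$, the replicas are i.i.d. with joint law $q_x(dz)=e^{f_\alpha(x)-V(x,z)}p^{\otimes\alpha}(dz)$. The exact drift $-\nabla f_\alpha$ is the $q_x$-mean of the force $\xi=-\nabla_xV$. The replicas appear only in the analysis, where they have two uses.

**Annealing lowers the potential.** We have $e^{-f_\alpha(x)}=e^{-g(x)}\|e^{-\lambda|x-\cdot|^2/2}\|_{L^{1/\alpha}(p)}$. Monotonicity of power means gives
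$$f_1(x)\le f_2(x)\le\dots\le g(x)+\tfrac\lambda2\,\mathbb E_{z\sim p}|x-z|^2 .\tag{4}$$
Hence decreasing $\alpha$ never increases the free energy $F_\alpha(\nu)=\mathbb E_\nu[f_\alpha+\log\nu]$.

**Two replicas control the Jacobian.** At equilibrium with $g=0$, the force $\xi$ is Gaussian, so $|\xi|^2$ has variance $2n\lambda^2$. For $\alpha\ge2$, the cross terms between replicas contribute a multiple of $\|\nabla D_\sigma\|_F^2$ to this variance. For $\alpha=1$ there are no cross terms. Most of the proof consists of making this observation work away from equilibrium, where the Jacobian is not bounded.

## 4. Stationary-Distribution Analysis

### 4.1 Convergence above weight one

**Assumption 1.** The function $g\ge0$ is $C^4$, and there is an $L$ such that, everywhere,
$$\lambda+\|\nabla^2g\|_{\rm op}\le L,\qquad|\nabla\Delta g|\le\sqrt n\,L^{3/2},\qquad|\Delta^2g|\le nL^2 .$$

Convexity is not required. We use two more derivatives of the likelihood than [1]. For $g(x)=|y-Ax|^2/(2\beta^2)$ these vanish, and $L=\lambda+\|A\|_{\rm op}^2/\beta^2$.

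**Assumption 2.** The prior $p$ has a finite second moment. The initial law $\nu_0$ has a finite second moment and finite entropy.

**Assumption 3.** The network is measurable, and the errors
$$\varepsilon_k^2=\alpha_k^2\,\mathbb E|\mathcal S_\theta(x_k,\sigma_k)-\nabla\log p_{\sigma_k}(x_k)|^2$$
are finite.

The uniform error bound in [1] implies Assumption 3. Put $\bar\varepsilon^2=\frac1N\sum_{k<N}\varepsilon_k^2$ and
$$K=\mathsf{KL}(\nu_0\,\|\,\pi_0)+\log\big(\mathcal Z_{\alpha_{N-1}}/\mathcal Z_{\alpha_0}\big)\ge0 .$$
For a constant weight, $K$ is the initial KL divergence. For $\nu_0=\mathcal N(\bar x,I/\lambda)$, inequality (4) and $\mathcal Z_1\le(2\pi/\lambda)^{n/2}$ give $K\le\mathbb E_{\nu_0}g+\frac\lambda2\mathbb E_p|z-\bar x|^2$ for every schedule.

Finally, let $\mathcal I=\{1\le k<N:\alpha_k=\alpha_{k-1}\}$. This set contains every iterate except the first at each weight.

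**Theorem 1 (weights at least two).** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1–3 and (3) hold, that $\alpha_{N-1}\ge2$, and that $\gamma nL\le c$. Then*
$$\frac1N\sum_{k\in\mathcal I}\mathsf{FI}(\nu_k\,\|\,\pi_k)\le C\Big(\frac K{N\gamma}+\underbrace{\gamma nL^2}_{\text{discretization}}+\underbrace{\bar\varepsilon^2}_{\text{network}}\Big).$$

*Proof.* See Supplement I.B. ∎

The prior affects neither the admissible step-size nor the discretization error. The step-size condition says that this error is at most $cL$.

### 4.2 Convergence at weight one

**Theorem 2 (annealing to weight one).** *Suppose that Assumptions 1–3 and (3) hold and that $\gamma nL\le c$. Let $N_1$ be the number of steps with $\alpha_k=1$. Then*
$$\frac1N\sum_{k\in\mathcal I}\mathsf{FI}(\nu_k\,\|\,\pi_k)\le C\Big(\frac{K+1}{N\gamma}+\gamma nL^2+\underbrace{\frac{N_1}N\big(\gamma n^{3/2}L^2+\gamma^2n^3L^3\big)}_{\text{cost of weight one}}+\bar\varepsilon^2\Big).$$

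*Proof.* See Supplement I.B. ∎

Suppose that $N_1\ge N/2$ and $\delta\le cL$, and choose
$$\gamma=\frac{\delta}{n^{3/2}L^2},\qquad N\ge\frac{(K+1)\,n^{3/2}L^2}{\delta^2}.$$
By convexity of $\mathsf{FI}$, a uniformly chosen weight-one iterate in $\mathcal I$ has Fisher information $O(\delta+\bar\varepsilon^2)$ relative to the posterior proportional to $e^{-g}p_\sigma$, where $\sigma^2=1/\lambda$. For a singular prior, Fisher information relative to the unsmoothed posterior is undefined. Under the mismatch assumption of [1], the triangle inequality transfers our bound to that posterior with the same additional $O(\sigma^2)$ term.

### 4.3 The transition at weight one

Take an exact score, a constant integer weight $\alpha\ge2$, and $\nu_0=\pi_0$. Theorem 1 with $N=2$ gives $\mathsf{FI}(\nu_1\,\|\,\pi_0)\le C\gamma nL^2$ for every prior. This fails without the weight.

**Theorem 3 (separation).** *Let $g=0$, $\alpha_0=1$, $L=\sigma^{-2}$, and $\gamma=t/(nL)$ with $t\in(0,1]$ fixed. There is a $c_t>0$ such that, for all large $n$, some compactly supported prior has the following property. With its exact score and $\nu_0=\pi_0$,*
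$$\mathsf{FI}(\nu_1\,\|\,\pi_0)\ge c_t\,\gamma n^{3/2}L^2 .$$

*Proof.* See Supplement I.C. ∎

The last result allows real weights. With $g=0$, define
$$\mathcal J_n(\alpha)=\sup_p\ \mathbb E_{x\sim\pi_\sigma^{(\alpha)}}\|\nabla D_\sigma(x)\|_F^2 ,$$
where the supremum is over finite-variance priors for which $p_\sigma^\alpha$ is integrable. By scaling, $\mathcal J_n$ does not depend on $\sigma$.

**Theorem 4 (regularity created by the weight).**

*(a) If $\alpha>1$, then $n\le\mathcal J_n(\alpha)\le\frac{\alpha}{\alpha-1}\,n$.*

*(b) There are absolute constants such that $c\,n^{3/2}\le\mathcal J_n(1)\le C\,n^{3/2}$.*

*(c) If $0<\alpha<1$, then $\mathcal J_n(\alpha)\ge c_\alpha n^2$ for some $c_\alpha>0$.*

*Proof.* See Supplement I.D. ∎

A nonexpansive denoiser satisfies $\|\nabla D_\sigma\|_F^2\le n$. By part (a), every MMSE denoiser satisfies this on average under its weighted prior, up to the factor $\alpha/(\alpha-1)$.

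## 5. Conclusion

The weight in APMC has a provable benefit. Any integer weight above one gives every finite-variance prior the discretization bound of a Lipschitz score, and weight one does not.

The results have the following limits. Theorems 1 and 2 cover integer weights and the RED discretization. Theorem 3 concerns one step of size proportional to $1/(nL)$, and it does not show that Theorem 2 is optimal for smaller steps. As in [1, 2], small Fisher information does not certify the relative masses of separated modes.

## References

[1] Y. Sun, Z. Wu, Y. Chen, B. Feng, K. L. Bouman. Provable probabilistic imaging using score-based generative priors. arXiv:2310.10835.

[2] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[3] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.

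[4] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[5] M. B. Sahin, B. Sharif, A. Hashemi. Zeroth-order non-log-concave sampling with variance reduction and applications to inverse problems. arXiv:2605.30573.

[6] D. Wei, E. Bell, W. Guo, Y. Chen, Y. Sun. Picard proximal Monte Carlo for parallel Bayesian imaging with score-based generative priors. arXiv:2608.17666.

[7] R. Laumont et al. Bayesian imaging using plug & play priors: when Langevin meets Tweedie. SIAM J. Imaging Sci., 2022.

[8] X. Xu, Y. Sun, J. Liu, B. Wohlberg, U. S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. arXiv:2005.07685.

[9] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393.

[10] Z. Wu et al. Principled probabilistic imaging using diffusion models as plug-and-play priors. NeurIPS, 2024.

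[11] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042.

[12] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[13] A. Doucet, S. Godsill, C. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. Stat. Comput., 2002.

[14] C. Baldassi et al. Unreasonable effectiveness of learning neural networks. PNAS, 2016.

[15] R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[16] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. Proc. IEEE, 1998.

[17] A. Wibisono. Sampling as optimization in the space of measures. COLT, 2018.

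[18] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019.

[19] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. Inf. Inference, 2021.

[20] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nat. Commun., 2024.

[21] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

---

# Supplementary Material

## I. Technical Proofs

We attach replicas to the current iterate and hold them fixed during one step. The entropy produced by the noise is then bounded from below using a truncated force as a test field. Lemmas 1 and 2 control the resulting error, and Lemma 3 gives the one-step inequality.

**Notations.** Rescaling $x$ by $\sqrt L$ reduces to $L=1$. The letter $C$ denotes absolute constants. In Section I.A we fix an integer $\alpha$ and omit it from $f$, $F$ and $\pi$. Derivatives are in $x$, and $\mathbb E_x$ averages over $z\sim q_x$. Set
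$$H=\lambda I+\nabla^2g,\qquad\tau=\operatorname{tr}H,\qquad\mu=\mathbb E_x\xi=-\nabla f,\qquad\Sigma=\operatorname{Cov}_x\xi .$$
Direct differentiation and Assumption 1 give
$$\nabla\xi=-H,\qquad\Delta\xi=-\nabla\tau,\qquad\nabla\log q_x=\xi-\mu,\qquad\nabla\mu=\Sigma-H,$$
$$\|H\|_{\rm op}\le1,\qquad|\tau|\le n,\qquad|\nabla\tau|\le\sqrt n,\qquad|\Delta\tau|\le n .$$

We have $f=\mathbb E_xV+\mathsf{KL}(q_x\|p^{\otimes\alpha})$, with both terms nonnegative. By (4), this divergence and $\mathbb E_x|\xi|^2$ grow at most quadratically in $x$. By induction, every $\nu_k$ has finite second moment and entropy, and the conditional entropies below are finite. For $k\ge1$, $\nu_k$ is a Gaussian convolution, so $\mathsf{FI}(\nu_k\|\pi_k)$ is finite too.

### I.A Lemmas

Let $\rho=600\gamma$, and take $c$ small enough that $\rho n\le1/10$. Define
$$Q=|\xi|^2-\tau,\qquad a=\frac1{1+\rho Q},\qquad\Phi=a\xi,\qquad\psi=aQ,\qquad W=Q-\psi=\rho aQ^2 .$$
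Since $0<a\le10/9$ and $\rho a|\xi|^2\le1$, elementary algebra gives
$$|\Phi|^2\le2\min\{|\xi|^2,1/\rho\},\qquad|\xi-\Phi|^2\le W,\qquad\psi\le1/\rho,\tag{S1}$$
$$|\Phi|^2-2a\tau+\tau=\psi-\rho a^2Q^2(1-\rho\tau)\le\psi,\tag{S2}$$
$$|\xi|^2\le4W\ \text{ if }\rho|\xi|^2\ge1,\qquad Q^2\le3W/\rho\ \text{ otherwise}.\tag{S3}$$
From $|\nabla Q|\le2|\xi|+\sqrt n$ we get $|\xi||\nabla a|\le3\rho(|\Phi|^2+n)$. Hence
$$\Phi\text{ is }C\text{-Lipschitz in }x,\qquad|\operatorname{div}\Phi+a\tau|\le3\rho(|\Phi|^2+n).\tag{S4}$$

We also use three functions of $x$ alone:
$$\Lambda=\gamma^{-1}\log\det(I+\gamma\Sigma),\qquad\mathcal E=\Lambda+|\mu|^2,\qquad m=\mu-\mathbb E_x\Phi .$$
Because $\Lambda\ge\gamma^{-1}\log(1+\gamma\operatorname{tr}\Sigma)$, Jensen's inequality and (S1) give
$$\mathbb E_x|\Phi|^2\le4\mathcal E .\tag{S5}$$

Finally, let $\Psi$ be the projection of $\xi$ onto the centered ball of radius $\sqrt{2n}$. It is 1-Lipschitz in $x$, and
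$$|\xi-\Psi|^2\le|Q|,\qquad\sqrt{2n}\,|\xi-\Psi|\le|Q|/2 .\tag{S6}$$
Put $B=\operatorname{Cov}_x\Psi$ if $\alpha=1$, and $B=0$ if $\alpha\ge2$.

**Lemma 1.** *At every $x$,*
$$\Gamma:=\mathcal E-\tau-\mathbb E_x\psi\ \ge\ \tfrac12|m|^2-9\gamma\|B\|_F^2 .$$

*Proof.* We first show that
$$\|\Sigma\|_F^2\le72\,(\rho^{-1}+\operatorname{tr}\Sigma)\,\mathbb E_xW+18\|B\|_F^2 .\tag{S7}$$

*Step 1: the case $\alpha\ge2$.* Split the replicas into groups of sizes $\lfloor\alpha/2\rfloor$ and $\lceil\alpha/2\rceil$. Then $\xi=\mu+u+v$, where $u$ and $v$ are independent and centered. Their covariances are $\beta\Sigma$ and $(1-\beta)\Sigma$, with $\beta\in[1/3,1/2]$.

Take independent copies $u_1,u_2,v_1,v_2$. Put $U=u_1-u_2$, $\tilde U=v_1-v_2$ and $Q_{ij}=|\mu+u_i+v_j|^2-\tau$. Then
$$\mathbb E\langle U,\tilde U\rangle^2\ge\tfrac89\|\Sigma\|_F^2,\qquad\tfrac12\langle U,\tilde U\rangle=\tfrac14(Q_{11}-Q_{12}-Q_{21}+Q_{22}).$$
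The function $W_0(s)=\rho s^2/(1+\rho|s|)$ is even and convex, and $W_0(Q)\le W$. Therefore $\mathbb EW_0(\frac12\langle U,\tilde U\rangle)\le\mathbb E_xW$. For $|s|\le2/\rho$ we have $s^2\le3W_0(s)/\rho$. So the event $\{|U|^2,|\tilde U|^2\le4/\rho\}$ contributes at most $12\,\mathbb E_xW/\rho$ to $\mathbb E\langle U,\tilde U\rangle^2$.

The vector $U$ is a difference of two vectors distributed as $\xi$, and one of them has norm at least $|U|/2$. By (S3),
$$\mathbb E\big[|U|^2;\ |U|^2>4/\rho\big]\le32\,\mathbb E_xW,$$
and the same holds for $\tilde U$. The two vectors are independent, and $\mathbb E|U|^2+\mathbb E|\tilde U|^2=2\operatorname{tr}\Sigma$. Thus the complementary event contributes at most $64\operatorname{tr}\Sigma\;\mathbb E_xW$. This proves (S7).

*Step 2: the case $\alpha=1$.* Split $\xi-\Psi$ into its parts on $\{\rho|\xi|^2<1\}$ and on the complement, with covariances $B_1$ and $B_2$. By (S3) and (S6),
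$$\|B_1\|_F^2\le3\,\mathbb E_xW/\rho,\qquad\operatorname{tr}B_2\le4\,\mathbb E_xW .$$
Since $\Sigma\preceq3(B+B_1+B_2)$,
$$\|\Sigma\|_F^2\le3\|\Sigma\|_F(\|B\|_F+\|B_1\|_F)+12\operatorname{tr}\Sigma\;\mathbb E_xW .$$
Young's inequality gives (S7).

*Step 3: conclusion.* Since $\mathbb E_xQ=|\mu|^2+\operatorname{tr}\Sigma-\tau$,
$$\Gamma=\mathbb E_xW-(\operatorname{tr}\Sigma-\Lambda)\ge\mathbb E_xW-\tfrac\gamma2\|\Sigma\|_F^2 .$$
If $\gamma\operatorname{tr}\Sigma\le1/144$, then (S7) gives $\Gamma\ge\frac12\mathbb E_xW-9\gamma\|B\|_F^2$. The claim follows because $|m|^2\le\mathbb E_xW$ by (S1).

Otherwise $\Lambda\ge1/(145\gamma)\ge4/\rho$. By (S1), $\tau+\mathbb E_x\psi\le2/\rho$ and $|m|^2\le2|\mu|^2+4/\rho$. The definition of $\Gamma$ then gives $\Gamma\ge|\mu|^2+2/\rho\ge\frac12|m|^2$. ∎

**Lemma 2.** *Let $\alpha=1$. Let $\nu$ have a smooth positive density, a finite second moment, and $\mathsf I=\mathsf{FI}(\nu\|\pi)<\infty$. Then*
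$$\mathbb E_\nu\|B\|_F^2\le C\big(n^{3/2}+n^{3/2}\sqrt{\mathsf I}+n\mathsf I\big).$$

*Proof.* For a vector field $A$, write $\mathcal TA=\operatorname{div}A+\langle\mu,A\rangle$. Integration by parts gives
$$\mathbb E_\nu\mathcal TA=-\mathbb E_\nu\langle A,\nabla\log(\nu/\pi)\rangle\le\big(\mathsf I\,\mathbb E_\nu|A|^2\big)^{1/2}.\tag{S8}$$
Both fields below are locally Lipschitz, and $|A|^2$ and $|\mathcal TA|$ grow at most quadratically. Spatial cutoffs therefore justify (S8).

First take $A=\mathbb E_x[\vartheta\xi]$, where $\vartheta$ is $Q/\sqrt n$ clipped to $[-1,1]$. Then
$$\mathcal TA=\mathbb E_x[\vartheta Q+\langle\xi,\nabla\vartheta\rangle]\ge\mathbb E_x|Q|-7\sqrt n,$$
because $\nabla\vartheta$ vanishes unless $|\xi|^2\le2n$. Also $|A|^2\le n+\mathbb E_x|Q|$. By (S8) and Young's inequality,
$$\mathbb E_\nu\mathbb E_x|Q|\le14\sqrt n+2\sqrt{n\mathsf I}+\mathsf I .\tag{S9}$$

Next take $A=\mathbb E_x[\Psi_1\langle\Psi_1,\Psi_2\rangle]$, where the subscripts refer to two independent draws from $q_x$. Then $|A|\le(2n)^{3/2}$, and
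$$\mathcal TA=\mathbb E_x\Big[\langle\Psi_1,\Psi_2\rangle\big(\operatorname{div}\Psi_1+\langle\Psi_1,\xi_1+\xi_2-\mu\rangle\big)+\big\langle\Psi_1,\nabla\langle\Psi_1,\Psi_2\rangle\big\rangle\Big].$$
We estimate its parts in turn.

- The last term is at most $4n$ in absolute value.
- By (S6), replacing $\xi_1,\xi_2,\mu$ with $\Psi_1,\Psi_2,\mathbb E_x\Psi$ costs at most $3n\,\mathbb E_x|Q|$.
- The quantity $\operatorname{div}\Psi+|\Psi|^2$ equals $Q$ when $|\xi|^2<2n$. Otherwise its absolute value is at most $3n\le3Q$. So it contributes at most $6n\,\mathbb E_x|Q|$.
- What remains is $\mathbb E_x[\langle\Psi_1,\Psi_2\rangle\langle\Psi_1,\Psi_2-\mathbb E_x\Psi\rangle]=\mathbb E_x[\Psi^\top B\Psi]\ge\|B\|_F^2$.

Hence $\mathcal TA\ge\|B\|_F^2-9n\,\mathbb E_x|Q|-4n$. Now apply (S8) and (S9). ∎

**Lemma 3.** *Let $X\sim\nu$ have finite second moment and entropy. Let $e$ be measurable with $\varepsilon^2=\mathbb E|e(X)|^2<\infty$, and let*
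$$X'=X+\gamma(\mu+e)(X)+\sqrt{2\gamma}\,Z$$
*have law $\nu'$. Define*
$$\mathcal D=\frac{F(\nu)-F(\nu')}{\gamma},\qquad\mathcal M=\mathbb E_\nu|m|^2,\qquad\mathcal G=\mathbb E_{\nu'}|\nabla\log\nu'-\mu+m|^2 .$$
*There is a fixed absolute constant $C_1$ such that*
$$\tfrac14(\mathcal G+\mathcal M)\le(1+C_1\gamma)\mathcal D+C(\gamma n+\varepsilon^2)+9\gamma\,\mathbb E_\nu\|B\|_F^2 .$$

*Proof.* Draw $z\sim q_X$, independently of $Z$. Unprimed functions are evaluated at $(X,z)$, and primed functions at $(X',z)$. Put
$$b=\mu+e,\qquad Y=X+\gamma\mu,\qquad w=\frac{\mathbb E[Y-X'\mid X',z]}{2\gamma},\qquad\mathsf r=\gamma n+\varepsilon^2+\gamma\,\mathbb E\mathcal E .$$

*Step 1: the free energy balance.* Apply the chain rule to the relative entropies of $(X,z)$ and $(X',z)$ with respect to $e^{-V}dx\,p^{\otimes\alpha}(dz)$. The law of $z$ is the same in both pairs. Writing $\mathsf h$ for differential entropy, we get
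$$\gamma\mathcal D=\mathcal R+\mathbb E[V-V']+\mathsf h(X'|z)-\mathsf h(X|z),$$
where $\mathcal R=\mathbb E\,\mathsf{KL}(\operatorname{law}(z|X')\,\|\,q_{X'})\ge0$.

*Energy.* Taylor's inequality for the drift and the heat equation for the noise give
$$\mathbb E_ZV'\le V-\gamma\langle\xi,b\rangle+\gamma\tau+C\gamma^2(|b|^2+n).$$
Here we used $\Delta V=\tau$ and the bounds on $\nabla\tau$ and $\Delta\tau$.

*Transport.* The map $x\mapsto x+\gamma\mu(x)$ is the gradient of a strongly convex function, so it is a diffeomorphism. Its Jacobian satisfies
$$\det(I-\gamma H+\gamma\Sigma)\ge\det(I-\gamma H)\det\Big(I+\frac{\gamma\Sigma}{1+\gamma}\Big).$$
By concavity of the logarithm,
$$\mathsf h(Y|z)-\mathsf h(X|z)\ge\gamma\,\mathbb E[(1-\gamma)\Lambda-\tau]-\gamma^2n .$$

*Noise.* Since $Y$ determines $X$, we have $\mathsf h(X'|Y,z)=\frac n2\log(4\pi\gamma)+\frac n2$. Comparing the law of $Y$ given $(X',z)$ with a Gaussian of the same mean and covariance $2\gamma I$ gives
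$$\mathsf h(Y|X',z)\le\frac n2\log(4\pi\gamma)+\frac{2\gamma n+\gamma^2\varepsilon^2-4\gamma^2\,\mathbb E|w|^2}{4\gamma}.$$
The entropy chain rule yields $\mathsf h(X'|z)-\mathsf h(Y|z)\ge\gamma\,\mathbb E|w|^2-\gamma\varepsilon^2/4$.

Adding the three estimates, we obtain
$$\mathcal D\ge\mathcal R/\gamma+\mathbb E|w|^2+\mathbb E[\mathcal E+\langle\mu,e\rangle-2\tau]-C\mathsf r .\tag{S10}$$
For small $c$, this implies $\mathcal D\ge\frac14\mathbb E\mathcal E-C(n+\varepsilon^2)$. Hence
$$\mathsf r\le4\gamma\mathcal D+C(\gamma n+\varepsilon^2).\tag{S11}$$

*Step 2: inserting the test field.* Gaussian integration by parts gives
$$2\,\mathbb E\langle w,\Phi'\rangle=-\mathbb E\langle e,\Phi'\rangle-2\,\mathbb E\operatorname{div}\Phi' .$$
Completing the square and using (S2) and (S4),
$$\mathbb E|w|^2\ge\mathbb E|w-\Phi'|^2-\mathbb E\langle e,\Phi'\rangle+\mathbb E[\tau'-\psi']-6\rho\,\mathbb E[|\Phi'|^2+n].\tag{S12}$$

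We now remove the primes from the last three terms. By (S4) and (S5),
$$\mathbb E|\Phi'-\Phi|^2\le C\mathsf r,\qquad\rho\,\mathbb E[|\Phi'|^2+n]\le C\mathsf r .$$
The derivative bounds on $\tau$ and $\xi$ give
$$|\mathbb E_Z\tau'-\tau|\le\gamma\sqrt n\,|b|+\gamma n,\qquad\mathbb E_Z|\xi'|^2\le(|\xi|+\gamma|b|+\gamma\sqrt n)^2+2\gamma n .$$
As a function of $Q$, $\psi$ is concave with derivative $a^2$. Therefore
$$\mathbb E_Z\psi'\le\psi+a^2(\mathbb E_ZQ'-Q)\le\psi+C\gamma(|\Phi|^2+|b|^2+n).$$
It follows that $\mathbb E[\tau'-\psi']\ge\mathbb E[\tau-\psi]-C\mathsf r$. Also,
$$\mathbb E\langle e,\mu-\Phi'\rangle=\mathbb E\langle e,m\rangle+\mathbb E\langle e,\Phi-\Phi'\rangle\ge-\tfrac14\mathcal M-C\mathsf r .$$
Substituting (S12) into (S10) and applying Lemma 1 gives
$$\mathcal D\ge\mathcal R/\gamma+\mathbb E|w-\Phi'|^2+\tfrac14\mathcal M-9\gamma\,\mathbb E\|B\|_F^2-C\mathsf r .\tag{S13}$$

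*Step 3: returning to the marginal law.* Tweedie's formula gives $\nabla\log\nu'(X')=\mathbb E[w+e/2\mid X']$. Thus
$$(\nabla\log\nu'-\mu+m)(X')=\mathbb E[w-\Phi'\mid X']+\tfrac12\mathbb E[e\mid X']+\big(\mathbb E[\Phi'\mid X']-\mathbb E_{X'}\Phi\big).$$
The last term compares the means of a field bounded by $\sqrt{2/\rho}$ under $\operatorname{law}(z|X')$ and under $q_{X'}$. By Pinsker's inequality, its mean square is at most $4\mathcal R/\rho\le\mathcal R/\gamma$. Therefore
$$\mathcal G\le3\big(\mathbb E|w-\Phi'|^2+\varepsilon^2/4+\mathcal R/\gamma\big).$$
Combining this with (S13) and (S11) completes the proof. ∎

### I.B Proof of Theorems 1 and 2

Apply Lemma 3 to step $k$, with weight $\alpha_k$, and denote the resulting quantities by $\mathcal D_k,\mathcal M_k,\mathcal G_k$. By (4) and $F_\alpha\ge-\log\mathcal Z_\alpha$,
$$\gamma\sum_{k<N}\mathcal D_k\le F_{\alpha_0}(\nu_0)-F_{\alpha_{N-1}}(\nu_N)\le K .$$
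For $k\in\mathcal I$, steps $k-1$ and $k$ use the same $\mu$ and $m$. Hence
$$\mathsf I_k:=\mathsf{FI}(\nu_k\|\pi_k)\le2(\mathcal G_{k-1}+\mathcal M_k).$$
Take $c$ small enough that $C_1\gamma\le1$. Summing Lemma 3 gives
$$\frac18\sum_{k\in\mathcal I}\mathsf I_k\le\frac{2K}\gamma+CN(\gamma n+\bar\varepsilon^2)+9\gamma\sum_{k:\,\alpha_k=1}\mathbb E_{\nu_k}\|B\|_F^2 .\tag{S14}$$
If every weight is at least two, the last sum is empty. This proves Theorem 1.

Otherwise, exactly one index in that sum lies outside $\mathcal I$. Since $\|B\|_F\le2n$, it contributes at most $36\gamma n^2\le1/\gamma$. For each other index, Lemma 2, Young's inequality and $\gamma n\le c$ give
$$9\gamma\,\mathbb E_{\nu_k}\|B\|_F^2\le\tfrac1{16}\mathsf I_k+C(\gamma n^{3/2}+\gamma^2n^3).$$
Absorbing the finite terms $\mathsf I_k/16$ into the left side of (S14) proves Theorem 2. ∎

### I.C Proof of Theorem 3

By scaling, take $\sigma=1$ and $\gamma=t/n$. For a positive measure $\Pi$, put
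$$\varpi(x)=\int e^{-|x-z|^2/2}\,\Pi(dz),\qquad\mu=\nabla\log\varpi .$$
Let $\varpi_+$ be the image of the density $\varpi$ under one exact step. We first study a single atom $\zeta$ on a flat background,
$$\Pi_\zeta=(2\pi)^{-n/2}dz+e^{n/2}\delta_\zeta ,$$
and measure perturbations of it by
$$R=\int e^{-|z|^2/2+5|z|^2/n}\,|\Pi-\Pi_\zeta|(dz).$$

**Lemma 4.** *There are $v\in\mathbb R$ and $\delta>0$, depending only on $t$, such that the following holds for all large $n$. If $R\le\delta$ and $|(|\zeta|^2-n)/2-v|\le\delta$, then*
$$\varpi_+(0)\,|\nabla\log(\varpi_+/\varpi)(0)|^2\ge\delta n,\qquad\varpi(0)\,\|I+\nabla\mu(0)\|_F^2\ge\delta n^2 .$$

*Proof. Step 1: a scalar limit.* Consider any sequence with $n\to\infty$, $R\to0$ and $(|\zeta|^2-n)/2\to v$. For $u\sim\mathcal N(0,2\gamma I)$, set
$$M=\varpi(u)\exp\big(-\tfrac12\langle u,\mu(u)\rangle-\tfrac\gamma4|\mu(u)|^2\big).$$
The Gaussian transition density gives
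$$\varpi_+(0)=\mathbb EM,\qquad\frac{\langle\zeta,\nabla\varpi_+(0)\rangle}n=\frac{\mathbb E[M\langle\zeta,u+\gamma\mu(u)\rangle]}{2t}.\tag{S15}$$

We have $\|e^{\langle z,u\rangle}\|_{L^j}=e^{j\gamma|z|^2}$. By Cauchy–Schwarz, replacing $\Pi$ with $\Pi_\zeta$ therefore changes each of $\varpi(u)$, $\langle u,\nabla\varpi(u)\rangle$ and $\nabla\varpi(u)/\sqrt n$ by $O(R)$ in $L^1$. By Minkowski's inequality, $\varpi(u)$ is bounded in $L^4$. Also $|\mu(0)|=O(\sqrt n)$.

The map $x\mapsto x+\mu(x)$ is monotone, so $\langle u,\mu(u)\rangle\ge\langle u,\mu(0)\rangle-|u|^2$. Moreover, $\gamma|\zeta||\mu|e^{-\gamma|\mu|^2/4}=O(1)$. By Hölder's inequality, both integrands in (S15) are bounded in $L^2$. We may thus compute their limits using $\Pi_\zeta$.

We have $|u|^2\to2t$ in probability and $\langle\zeta,u\rangle\Rightarrow G\sim\mathcal N(0,2t)$. Put $s=v-G+t$ and $\omega(s)=1/(1+e^s)$. Jointly in law,
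$$\varpi(u)\to1+e^{-s},\quad\langle u,\mu(u)\rangle\to\omega(s)(G-2t),\quad\gamma|\mu(u)|^2\to t\omega(s)^2,\quad\gamma\langle\zeta,\mu(u)\rangle\to t\omega(s).$$
Let $\varphi$ be the density of $\mathcal N(0,2t)$. The two quantities in (S15) converge to $\phi(v)$ and $-\phi'(v)$, where
$$\phi(v)=\int(1+e^{-s})\,e^{t\omega(s)}\,\varphi(v-S(s))\,ds,\qquad S(s)=s-t-t\omega(s).$$
Since $\langle\zeta,\mu(0)\rangle/n\to\omega(v)$, we conclude that
$$\frac1n\big\langle\zeta,\nabla\log(\varpi_+/\varpi)(0)\big\rangle\to-\frac d{dv}\log\frac{\phi(v)}{1+e^{-v}}.\tag{S16}$$

*Step 2: the limit is not identically zero.* Suppose that $\phi(v)=\kappa(1+e^{-v})$ for all $v$. The right side is the convolution of $\varphi$ with $r\mapsto\kappa(1+e^{-r-t})$. Gaussian convolution is injective on these positive measures, by uniqueness of two-sided Laplace transforms. Changing variables by the increasing map $S$ gives, with $\omega=\omega(s)$,
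$$(1+e^{-s})e^{t\omega}=\kappa\,(1+e^{-s+t\omega})\big(1+t\omega(1-\omega)\big)\quad\text{for all }s .$$
Letting $s\to\infty$ gives $\kappa=1$. Setting $s=0$ then gives $\tanh(t/4)=t/4$, which is false.

*Step 3: conclusion.* Fix a $v$ at which (S16) is nonzero. Along every sequence as above, the first quantity in the lemma is eventually at least a fixed multiple of $n$.

The matrix $I+\nabla\mu(0)$ is the covariance of $z$ given $x=0$. That law is within $o(1)$ in total variation of $\omega(v)\delta_\zeta+(1-\omega(v))\mathcal N(0,I)$. Its variance in the direction of $\zeta$ is therefore also eventually at least a fixed multiple of $n$. These conclusions hold along every such sequence, which proves the lemma for small enough $\delta$. ∎

*Proof of Theorem 3.* Fix a large $n$ and a cube $\Omega$. Let $\mathcal C$ be a Poisson process on $\Omega$ of intensity $\eta(2\pi e)^{-n/2}$, where $\eta=\delta/800$. Set
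$$\Pi=(2\pi)^{-n/2}\mathbf 1_\Omega\,dz+e^{n/2}\sum_{\zeta\in\mathcal C}\delta_\zeta .$$
Then $\mathbb E\int\varpi=(1+\eta)|\Omega|$.

Translate a point far from the boundary of $\Omega$ to the origin, and consider the shell $|(|\zeta|^2-n)/2-v|\le\delta$. The expected number of atoms in it is
$$\eta\,\mathbb E\big[e^{(\chi_n^2-n)/2};\ |(\chi_n^2-n)/2-v|\le\delta\big]\asymp_t n^{-1/2},$$
by Stirling's formula for the $\chi^2_n$ density. So the shell contains exactly one atom with probability at least $c_tn^{-1/2}$.

The atoms outside the shell are independent of this event. Their contribution to $R$ has mean at most $\eta\,\mathbb Ee^{5\chi_n^2/n}\le200\eta$, so it is at most $\delta/2$ with probability at least $1/2$. The missing background contributes at most $\delta/2$ once the point is far enough from the boundary.

For a large enough cube, this argument applies to at least half of its points. Lemma 4 and Fubini's theorem give
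$$\mathbb E\int\varpi_+|\nabla\log(\varpi_+/\varpi)|^2\ge c_t\sqrt n\ \mathbb E\int\varpi .$$
Some realization satisfies the same inequality without expectations. Normalizing its $\Pi$ gives a compactly supported prior with $\mathsf{FI}(\nu_1\|\pi_0)\ge c_t\sqrt n\ge c_t\gamma n^{3/2}$. ∎

### I.D Proof of Theorem 4

Take $\sigma=1$ and write $J=\nabla D_1$. Gaussian priors whose variance tends to infinity give $\mathcal J_n(\alpha)\ge n$ for every $\alpha$. It therefore suffices to prove the other lower bounds for large $n$.

**(a)** Let $P=p_1^\alpha$ and $s=\nabla\log p_1$. Let $\eta=z-D_1(x)$, where $z$ is one draw of the clean image given $x$.

For an integer $\alpha$, take independent copies $\eta_i$ and set $Q=|\alpha s+\sum_{i\le\alpha}\eta_i|^2-\alpha n$. Differentiating the replica integral gives
$$\Delta P/P=\mathbb E_xQ,\qquad\Delta^2P/P=\mathbb E_x[Q^2-4\alpha Q]-2\alpha^2n .$$
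Decompose $Q$ into its mean, its centered one-replica terms, and the terms $2\langle\eta_i,\eta_j\rangle$ with $i<j$. These are mutually orthogonal, so
$$\begin{aligned}\frac{\Delta^2P+4\alpha\Delta P}P+2\alpha^2n={}&\big(\alpha^2|s|^2+\alpha\operatorname{tr}J-\alpha n\big)^2\\&+\alpha\operatorname{Var}_x\big(2\alpha\langle s,\eta\rangle+|\eta|^2\big)+2\alpha(\alpha-1)\|J\|_F^2 .\end{aligned}$$
At a fixed $x$, both sides are polynomials in $\alpha$. The identity therefore holds for all real $\alpha$.

Now let $\alpha>1$. Every derivative of $P$ of order at most four is bounded by a constant times $p_1^\alpha(1+\mathbb E_x|z-x|^4)$. This is integrable, because $p_1$ is bounded and $z-x$ is Gaussian when $x\sim p_1$. Hence $\int\Delta P=\int\Delta^2P=0$. Integrating the identity against the normalized $P$ and dropping two nonnegative terms gives
$$2\alpha(\alpha-1)\,\mathbb E\|J\|_F^2\le2\alpha^2n .$$

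**(b)** Here $J=\Sigma$, and $\xi=z-x$ is standard Gaussian at equilibrium, so $\mathbb EQ^2=2n$. By (S6), $\|\Sigma\|_F\le2\|B\|_F+2\,\mathbb E_x|Q|$. Lemma 2 with $\nu=\pi$ gives the upper bound. For the lower bound, repeat the Poisson argument of Section I.C with $t=1$, using the second inequality of Lemma 4.

**(c)** Let $\beta=(1+\alpha)/2$ and $r^2=n/\beta$. Use the same background on $\Omega$. Give each Poisson atom mass $e^{r^2/2}$, and choose the intensity so that a ball of radius $r$ contains one atom on average.

At a point $x$, put $v_\zeta=(|x-\zeta|^2-r^2)/2$. The expected number of atoms with $v_\zeta\le h$ is at most
$$(1+2h/r^2)_+^{n/2}\le e^{\beta h}.$$
Since $\alpha<\beta<1$, summing over unit intervals of $h$ gives
$$\mathbb E\varpi(x)^\alpha\le1+\mathbb E\sum_{v_\zeta\le0}e^{-\alpha v_\zeta}+\Big(\mathbb E\sum_{v_\zeta>0}e^{-v_\zeta}\Big)^\alpha\le C_\alpha .$$

For $x$ far from the boundary of $\Omega$, the expected number of atoms with $v_\zeta\in[0,1]$ tends to $e^\beta-1$ as $n\to\infty$. By Markov's inequality, with probability at least $c_\alpha$ such an atom exists and $\varpi(x)\le C'_\alpha$. On this event $\varpi(x)\ge1/2$. Moreover, the law of $z$ given $x$ puts mass at least $c'_\alpha$ on the Gaussian background centered at $x$, and at least $c'_\alpha$ on an atom at distance at least $\sqrt n$ from $x$. Hence $\|J(x)\|_F\ge c''_\alpha n$.

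For fixed $n$, the region outside the cube contributes at most $\int_{\Omega^c}(\mathbb E\varpi)^\alpha=o(|\Omega|)$ to $\mathbb E\int\varpi^\alpha$. For a large cube we obtain
$$\mathbb E\int\varpi^\alpha\|J\|_F^2\ge c_\alpha n^2\ \mathbb E\int\varpi^\alpha .$$
Some realization gives the required prior. ∎
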